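# Quantum and Thermal Fluctuations in Unfrustrated Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nishimori and Nonomura observed that the ground state of the Hopfield model in a transverse field $\Delta$ resembles the classical model at temperature $T=\Delta$. We study this correspondence on unfrustrated networks of arbitrary architecture, that is, when all pair couplings and longitudinal fields are nonnegative after a gauge transformation. It becomes an inequality. At every site, the ground-state magnetization is at least $\sqrt{2/3}$ times the classical magnetization at $T=\Delta$, and the constant is optimal. The proof rests on a new correlation inequality, by which the cavity mean-field equation bounds from below the ground-state magnetization of every transverse-field Ising ferromagnet.

On vertex-transitive ferromagnets, the weighted connective constant $\mu$ of self-avoiding walks separates the two critical points: $T_{\rm c}\le\mu\le\Delta_{\rm c}$. On translation-invariant ferromagnets in any dimension, the mean-field ground-state magnetization becomes exact as the largest coupling becomes small relative to the total coupling of a site. On regular trees and hypercubic lattices, with independent, identically distributed positive couplings and transverse fields whose logarithms are integrable, the directed-polymer criterion is sufficient for ground-state order.

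**Keywords:** neural networks, transverse field, correlation inequalities, cavity method, self-avoiding walk

## 1. Introduction

In the statistical mechanics of associative memory, the unreliability of neurons is traditionally represented by a temperature [1]. Nishimori and Nonomura [2] asked what happens when the noise is of quantum origin instead. They studied the Hamiltonian

$$
\mathcal H=-\sum_{(ij)}J_{ij}\sigma_i^z\sigma_j^z-\sum_i h_i\sigma_i^z-\sum_i\Delta_i\sigma_i^x \tag{1.1}
$$

with infinite-range Hebbian couplings, $h_i=0$ and $\Delta_i=\Delta$. For finitely many patterns they obtained the ground-state overlap $m=\sqrt{1-\Delta^2}$. It vanishes at $\Delta=1$, just as the classical overlap vanishes at $T=1$. This and their approximate solution at extensive load led them to regard $\Delta$ and $T$ as nearly interchangeable. The free energy at vanishing load was later derived rigorously [3], and corrections to the static approximation have been computed [4].

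These works concern complete graphs. The question behind them, how quantum noise compares with thermal noise in a large network, makes sense for any architecture. It is nontrivial even for ferromagnets. Contour and percolation arguments prove quantum order when the transverse field is sufficiently weak [5, 6]. Infrared bounds are more quantitative but require reflection positivity [7]. The transition on $\mathbb Z^d$ is known to be sharp [8], and recent general inequalities control the strong-field phase [9]. To our knowledge, none of these results shows that a network ordered at temperature $T$ must be ordered in the ground state at $\Delta=T$.

A nonrigorous approach was developed by Ioffe, Mézard, Feigel'man and Dimitrova [10, 11]. On a tree, they approximate the magnetization of a site by that of a single spin in the mean field of its children:

$$
m_i\approx\frac{B_i}{\sqrt{B_i^2+\Delta_i^2}},\qquad B_i=\sum_{j\text{ child of }i}J_{ij}m_j. \tag{1.2}
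$$

This cavity mean-field approximation was designed for large connectivity. Nevertheless, it reproduces Peschel's exact surface magnetization of a chain [11, 12]. Monthus and Garel [13] adapted it to finite dimensions and suspected that its exactness on the chain was a coincidence.

We prove that (1.2), with the neighbors' magnetizations computed after deleting site $i$, is a lower bound on every ferromagnet, including those with loops. The chain is an extremal case. For thermal fluctuations, the analogous cavity equation is an upper bound. Since the two inequalities point in opposite directions, they allow the quantum and classical models to be compared site by site.

Throughout, the network is unfrustrated: $J_{ij}\ge0$ and $h_i\ge0$, possibly after a transformation $\sigma_i^z\to\xi_i\sigma_i^z$ with $\xi_i=\pm1$. This includes all purely excitatory networks. It also includes the Hebbian couplings

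$$
J_{ij}=a_{ij}\sum_{\nu=1}^p\lambda_\nu\xi_i^\nu\xi_j^\nu,\qquad a_{ij}\ge0,\quad\lambda_\nu\ge0,\quad\lambda_1\ge\sum_{\nu\ge2}\lambda_\nu,
$$

on an arbitrary architecture $a_{ij}$, for which the magnetization is the local overlap with the first pattern. The equal-weight Hopfield model with three or more patterns is in general frustrated and is not covered.

Finite networks are treated in §2, where we prove the cavity inequality and the comparison with the classical model. In §3 we derive the consequences for the critical points of general, homogeneous and random infinite networks. Section 4 discusses the scope of the results. Two auxiliary estimates are proved in the appendices.

## 2. Finite Number of Neurons

### 2.1 Formulation

Let $V$ be finite, with $J_{ij}=J_{ji}\ge0$, $J_{ii}=0$, $h_i\ge0$ and $\Delta_i>0$. By the Perron–Frobenius theorem, (1.1) has a unique ground state, with strictly positive components in the $\sigma^z$ basis. We denote its expectation by $\langle\cdots\rangle$ and put $m_i=\langle\sigma_i^z\rangle$. Then $|m_i|<1$, and $m_i$ is analytic in the parameters.

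The classical model has the same $J_{ij}$ and $h_i$, no transverse field, and temperature $T>0$. Its magnetization is written $M_i$. A superscript $\setminus A$ means that the sites of $A$ have been deleted together with their bonds.

We use Ginibre's inequality [14] in the following form. If $s,s'$ are independent copies of a finite classical Ising system with nonnegative couplings and fields, then

$$
\mathbb E\prod_r(s_{a_r}\pm s'_{a_r})\ge0 \tag{2.1}
$$

for every choice of sites, with repetitions allowed, and of signs. Write $[\cdots]$ for the average in one copy. The inequality contains the Griffiths inequalities: products of spins have nonnegative averages and are nonnegatively correlated. Applying (2.1) to $(s_a-s_a')(s_u-s_u')(s_v+s_v')$, and also with $u,v$ interchanged, gives the known refinement

$$
[s_as_us_v]-[s_a][s_us_v]\ \ge\ \bigl|[s_as_u][s_v]-[s_as_v][s_u]\bigr|. \tag{2.2}
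$$

To apply these inequalities to (1.1), we use the Trotter decomposition [15] with $2n$ slices of width $\varepsilon=\beta/2n$. It gives Ising spins $s_{j,k}$, periodic in $k$, with weight

$$
\exp\sum_{k=0}^{2n-1}\left(\varepsilon\sum_{(jl)}J_{jl}s_{j,k}s_{l,k}+\varepsilon\sum_jh_js_{j,k}+\sum_jK_js_{j,k}s_{j,k+1}\right), \tag{2.3}
$$

where $e^{-2K_j}=\tanh\varepsilon\Delta_j$. All couplings and fields in (2.3) are nonnegative.

Take first $n\to\infty$ and then $\beta\to\infty$. In this limit,

$$
[s_{i,0}]\to m_i,\qquad[s_{i,0}s_{i,n}]\to m_i^2. \tag{2.4}
$$

For the second relation, the limit in $n$ is

$$
\frac{\operatorname{Tr}\bigl(\sigma_i^ze^{-\beta\mathcal H/2}\sigma_i^ze^{-\beta\mathcal H/2}\bigr)}{\operatorname{Tr}e^{-\beta\mathcal H}},
$$

which tends to $m_i^2$ because the ground state is unique.

Inserting the flip indicator $F_i=(1-s_{i,0}s_{i,1})/2$ replaces one factor $e^{\varepsilon\Delta_i\sigma_i^x}$ in the trace by $\sigma_i^x\sinh\varepsilon\Delta_i$. Hence, in the same limit,

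$$
\frac{[F_i]}{\varepsilon\Delta_i}\to\langle\sigma_i^x\rangle,\qquad
\frac{[F_is_{j,0}]}{\varepsilon\Delta_i}\to\langle\sigma_i^x\sigma_j^z\rangle\quad(j\ne i).
$$

The Griffiths inequalities now show that $m_i\ge0$, that $m_i$ is nondecreasing in the couplings and longitudinal fields, and that it is nonincreasing in the transverse fields. They also give

$$
\langle\sigma_i^x\sigma_j^z\rangle\le\langle\sigma_i^x\rangle m_j\qquad(j\ne i). \tag{2.5}
$$

### 2.2 Dependence on a single transverse field

Define the effective field at site $i$ by

$$
b_i=\frac{\Delta_im_i}{\sqrt{1-m_i^2}}. \tag{2.6}
$$

It is the longitudinal field that would give magnetization $m_i$ to an isolated spin in the transverse field $\Delta_i$. The central step is to show that $b_i$ cannot increase when $\Delta_i$ alone is increased.

In the system (2.3), put $\hat m=[s_{i,k}]$, which is independent of $k$, and $C(k)=[s_{i,0}s_{i,k}]$. Apply (2.2) with $a=(i,0)$, $u=(i,k)$ and $v=(i,k+1)$, and sum over $k$:

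$$
\begin{aligned}
\frac{\partial\hat m}{\partial K_i}
&=\sum_{k=0}^{2n-1}\Bigl([s_{i,0}s_{i,k}s_{i,k+1}]-[s_{i,0}][s_{i,k}s_{i,k+1}]\Bigr)\\
&\ge\hat m\sum_{k=0}^{2n-1}|C(k)-C(k+1)|\\
&\ge2\hat m\,\bigl(1-C(n)\bigr).
\end{aligned}
$$

The last line uses $C(0)=C(2n)=1$. Since $dK_i/d\Delta_i=-\varepsilon/\sinh2\varepsilon\Delta_i$, integration over $0<x\le\Delta_i\le y$ yields

$$
\hat m(x)-\hat m(y)\ge\int_x^y\frac{2\varepsilon}{\sinh2\varepsilon\Delta_i}\,\hat m\,\bigl(1-C(n)\bigr)\,d\Delta_i.
$$

The integrand lies between $0$ and $1/\Delta_i$. We may therefore take both limits in (2.4) under the integral:

$$
m_i(x)-m_i(y)\ge\int_x^y m_i(1-m_i^2)\,\frac{d\Delta_i}{\Delta_i}.
$$

As $x<y$ are arbitrary,

$$
-\Delta_i\frac{\partial m_i}{\partial\Delta_i}\ge m_i(1-m_i^2). \tag{2.7}
$$

It follows that

$$
\frac{\partial b_i}{\partial\Delta_i}
=\frac{m_i(1-m_i^2)+\Delta_i\,\partial m_i/\partial\Delta_i}{(1-m_i^2)^{3/2}}\le0. \tag{2.8}
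$$

### 2.3 Equation of state in the ground state

By (2.8), $b_i$ is at least its limit as $\Delta_i\to\infty$. To find this limit, write

$$
\mathcal H=\mathcal H'-\sigma_i^zB-\Delta_i\sigma_i^x,\qquad B=h_i+\sum_jJ_{ij}\sigma_j^z.
$$

Here $\mathcal H'$ is the Hamiltonian on $V\setminus\{i\}$, with ground state $\Omega'$ and ground-state energy $E'$. The commutator of $\mathcal H$ with $\sigma_i^y$ has zero expectation, so

$$
\Delta_im_i=\langle\sigma_i^xB\rangle. \tag{2.9}
$$

Let $|+\rangle$ be the state of spin $i$ with $\sigma_i^x=1$. The trial state $|+\rangle\otimes\Omega'$ has energy $E'-\Delta_i$. The variational principle thus gives

$$
\Delta_i\bigl(1-\langle\sigma_i^x\rangle\bigr)+\langle\mathcal H'-E'\rangle\le\langle\sigma_i^zB\rangle\le\|B\|. \tag{2.10}
$$

Both terms on the left are nonnegative. Every limit point of the ground state as $\Delta_i\to\infty$ therefore has the form $|+\rangle\otimes\psi$. In such a state $\langle\sigma_i^zB\rangle=0$, so (2.10) forces $\psi=\Omega'$ up to a phase. Equation (2.9) then shows that $m_i\to0$ and

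$$
\lim_{\Delta_i\to\infty}b_i=h_i+\sum_jJ_{ij}m_j^{\setminus i}.
$$

For a bound in the other direction, combine (2.9), (2.5) and $\langle\sigma_i^x\rangle^2+m_i^2\le1$:

$$
\Delta_im_i\le\langle\sigma_i^x\rangle\langle B\rangle\le\sqrt{1-m_i^2}\,\langle B\rangle.
$$

We have proved the following.

**Theorem 1.** *In the ground state of every finite network with $J_{ij}\ge0$, $h_i\ge0$ and $\Delta_i>0$, each site satisfies*

$$
h_i+\sum_jJ_{ij}m_j^{\setminus i}\ \le\ \frac{\Delta_im_i}{\sqrt{1-m_i^2}}\ \le\ h_i+\sum_jJ_{ij}m_j. \tag{2.11}
$$

The upper bound is a quantum counterpart of the familiar classical mean-field bounds [16]. The lower bound is the new ingredient. By Peschel's formula [12], it is an equality at the free end of a chain whose other end is held fixed.

### 2.4 Comparison with the classical model

The classical magnetization obeys a Bethe-type upper bound, related to those of Fisher and Krinsky [17]. With $t_{ij}=\tanh(J_{ij}/T)$, it reads

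$$
\operatorname{artanh}M_i\le\frac{h_i}{T}+\sum_j\operatorname{artanh}\bigl(t_{ij}M_j^{\setminus i}\bigr). \tag{2.12}
$$

A proof is included in Appendix A. Convexity of $\operatorname{artanh}$ on $[0,1)$ then gives

$$
T\operatorname{artanh}M_i\le h_i+\sum_jJ_{ij}M_j^{\setminus i}. \tag{2.13}
$$

Thus the classical effective field lies below its cavity field, while the quantum effective field lies above its cavity field.

**Theorem 2.** *Consider a finite network as in Theorem 1, with $\Delta_j\le T$ at all sites. Then, for every $i$,*

$$
\frac{m_i}{\sqrt{1-m_i^2}}\ge\sqrt{\frac23}\,\operatorname{artanh}M_i,
\qquad\text{and hence}\qquad m_i\ge\sqrt{\frac23}\,M_i. \tag{2.14}
$$

*The constant $\sqrt{2/3}$ cannot be increased. For a uniform transverse field with any fixed ratio $\Delta/T>1$, no positive constant works for all networks.*

*Proof.* Put $c=\sqrt{2/3}$ and $\phi(x)=x/\sqrt{1+x^2}$. We first check that

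$$
\phi(cy)\ge c\tanh y\qquad(y\ge0). \tag{2.15}
$$

For $y>0$ this is equivalent to $\sinh^{-2}y\ge y^{-2}-1/3$, which is immediate when $y^2\ge3$. When $y^2<3$,

$$
\frac{\sinh^2y}{y^2}=\sum_{k\ge0}\frac{2^{2k+1}y^{2k}}{(2k+2)!}\le\sum_{k\ge0}\left(\frac{y^2}{3}\right)^k=\frac1{1-y^2/3},
$$

because successive coefficients have ratio $4/[(2k+3)(2k+4)]\le1/3$. This proves (2.15), and shows that the first inequality in (2.14) implies the second.

Now use induction on the number of sites, starting from the empty network. Theorem 1, the induction hypothesis on $V\setminus\{i\}$, and (2.13) give

$$
\frac{m_i}{\sqrt{1-m_i^2}}
\ge\frac1T\Bigl(h_i+\sum_jJ_{ij}m_j^{\setminus i}\Bigr)
\ge\frac cT\Bigl(h_i+\sum_jJ_{ij}M_j^{\setminus i}\Bigr)
\ge c\operatorname{artanh}M_i.
$$

For optimality, take the complete graph on $N$ sites with $J_{ij}=1/N$ and uniform fields $h,\Delta$. Let $N\to\infty$ and then $h\downarrow0$. By the upper bound in (2.11), every limit point of $m_i^2$ is at most $(1-\Delta^2)_+$, where $x_+=\max(x,0)$. For $T<1$, the classical magnetization tends to the positive root of the Curie–Weiss equation $M=\tanh(M/T)$.

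As $\Delta=T\uparrow1$, we have $1-\Delta^2\sim2(1-T)$ and $M^2\sim3(1-T)$. This excludes a larger constant. The choice $T<1<\Delta$ proves the last assertion. ∎

The extremal example is the one-pattern solution of [2] near its critical point.

### 2.5 Susceptibility

For a self-avoiding walk $\omega=(\omega_0,\dots,\omega_n)$, write $|\omega|=n$ and

$$
J(\omega)=\prod_{k=0}^{n-1}J_{\omega_k\omega_{k+1}}.
$$

Let $\chi_{ij}=\partial m_i/\partial h_j$ and $\chi_{ij}^{\rm cl}=\partial M_i/\partial h_j$, evaluated at zero longitudinal field. There all magnetizations vanish by symmetry.

Apply (2.11) with a field only at $j$, divide by that field, and let it decrease to zero. This gives

$$
\Delta_i\chi_{ij}\ge\delta_{ij}+\sum_kJ_{ik}\chi_{kj}^{\setminus i},
$$

where the sum is zero if $j=i$. Iteration yields

$$
\chi_{ij}\ge\sum_{\omega:i\to j}\frac{J(\omega)}{\prod_{v\in\omega}\Delta_v},
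$$

with the sum taken over self-avoiding walks. Iterating (2.13) in the same way recovers Fisher's bound [17], with $J/T$ in place of $\tanh(J/T)$. When all $\Delta_v=T$, we therefore have

$$
\chi_{ij}^{\rm cl}\ \le\ \sum_{\omega:i\to j}\frac{J(\omega)}{T^{|\omega|+1}}\ \le\ \chi_{ij}. \tag{2.16}
$$

For linear response, the comparison holds with constant one.

## 3. Infinite Number of Neurons

### 3.1 General networks

Let $V$ be countable, with $J_{ij}\ge0$ and $\sum_jJ_{ij}<\infty$ for each $i$. In a finite set $\Lambda$, impose plus boundary conditions through the fields $h_i=\sum_{j\notin\Lambda}J_{ij}$. Fixing a spin at $+1$ amounts to sending its field to infinity in (2.3). Hence the magnetizations decrease as $\Lambda\uparrow V$, as they do in the classical model. Their limits are the spontaneous magnetizations $m_i^+$ and $M_i^+$.

For a uniform transverse field, let $\Delta_{\rm c}$ be the supremum of the values of $\Delta$ for which some $m_i^+$ is positive. Define $T_{\rm c}$ in the same way from $M_i^+$. The supremum of the empty set is taken to be zero.

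**Theorem 3.** *On every such network, $m_i^+\ge\sqrt{2/3}\,M_i^+$ whenever all $\Delta_j\le T$. In particular, $\Delta_{\rm c}\ge T_{\rm c}$. If all nonzero couplings equal $J$ and $0<T_{\rm c}<\infty$, then*

$$
\Delta_{\rm c}\ge J\coth(J/T_{\rm c})>T_{\rm c}. \tag{3.1}
$$

*Proof.* The first statement is the limit of Theorem 2. For (3.1), put $t=\tanh(J/T)$, suppose that $\lambda=J/(\Delta t)>1$, and set $c=\sqrt{1-\lambda^{-2}}$.

We claim that $m_i\ge cM_i$ in every finite network with couplings in $\{0,J\}$ and fields $h_i=n_iJ$, where the $n_i$ are nonnegative integers. By (2.12) and subadditivity of $\tanh$ on $[0,\infty)$,

$$
M_i\le t\Bigl(n_i+\sum_{j\sim i}M_j^{\setminus i}\Bigr).
$$

Theorem 1 and induction on the number of sites then give

$$
m_i\ge\phi(\lambda cM_i)\ge\frac{\lambda cM_i}{\sqrt{1+\lambda^2c^2}}=cM_i.
$$

Thus classical order at $T$ implies quantum order for every $\Delta<J\coth(J/T)$. Let $T\uparrow T_{\rm c}$. ∎

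### 3.2 Homogeneous networks

A network is vertex-transitive if the permutations of $V$ that preserve the couplings act transitively on the sites. Put

$$
J_0=\sum_jJ_{ij},\qquad c_n=\sum_{\omega_0=i,\ |\omega|=n}J(\omega),\qquad\mu=\lim_{n\to\infty}c_n^{1/n},
$$

where the walks are self-avoiding. The limit exists because $c_{n+k}\le c_nc_k$. For a graph with equal couplings $J$, the number $\mu/J$ is its connective constant.

**Theorem 4.** *On an infinite vertex-transitive ferromagnet with $0<J_0<\infty$ and a uniform transverse field,*

$$
T_{\rm c}\le\mu\le\Delta_{\rm c}\le J_0. \tag{3.2}
$$

*Moreover, $(m^+)^2\le(1-\Delta^2/J_0^2)_+$ for all $\Delta>0$, and*

$$
m^+\ge\sqrt{1-\Delta^2/\mu^2}\qquad(0<\Delta<\mu). \tag{3.3}
$$

*Proof.* Add a uniform longitudinal field $h\ge0$, and call the infinite-volume magnetization $m(h)$. It does not depend on the site. As an infimum of continuous nondecreasing functions of $h$, it is right-continuous at zero.

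By dominated convergence, the cavity inequalities pass to infinite volume, also after deletion of a finite set $A$. The upper bound in (2.11) becomes

$$
\Delta m(h)\le\sqrt{1-m(h)^2}\,\bigl(h+J_0m(h)\bigr).
$$

Hence $m(h)<1$. At $h=0$ this gives the stated upper bounds on $m^+$ and $\Delta_{\rm c}$.

Now take $h>0$ and put $\rho=\sqrt{1-m(h)^2}/\Delta>0$. Deleting sites cannot increase a magnetization, so $m_i^{\setminus A}\le m(h)$. The lower bound in (2.11) therefore implies

$$
m_i^{\setminus A}\ge\rho\Bigl(h+\sum_{j\notin A\cup\{i\}}J_{ij}m_j^{\setminus(A\cup\{i\})}\Bigr).
$$

Iterating from $A=\emptyset$ generates each self-avoiding walk once, and gives

$$
1\ge m(h)\ge\rho h\sum_{n\ge0}c_n\rho^n.
$$

The series must converge, so $\rho\mu\le1$. Letting $h\downarrow0$ proves (3.3), and hence $\mu\le\Delta_{\rm c}$.

Finally, at $h=0$, iterating (2.13) $n$ times and using $M\le\operatorname{artanh}M$ gives $M^+\le c_nT^{-n}$. Thus $T_{\rm c}\le\mu$, which is Fisher's bound [17]. ∎

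Equation (3.3) has the form of the ground-state solution in [2], with the total coupling replaced by $\mu$. On the honeycomb lattice, the connective constant is $\sqrt{2+\sqrt2}$ [18], so

$$
\Delta_{\rm c}\ge\sqrt{2+\sqrt2}\;J.
$$

The following rounded values illustrate (3.2). They are not used in any proof. Apart from the chain, the critical fields are Monte Carlo estimates [19].

| Lattice | $T_{\rm c}/J$ | $\mu/J$ | $\Delta_{\rm c}/J$ | $J_0/J$ |
|---|---|---|---|---|
| Chain | 0 | 1 | 1 | 2 |
| Honeycomb | 1.52 | 1.85 | 2.13 | 3 |
| Square | 2.27 | 2.64 | 3.04 | 4 |
| Triangular | 3.64 | 4.15 | 4.77 | 6 |
| Simple cubic | 4.51 | 4.68 | 5.16 | 6 |

On a particular reflection-positive lattice, infrared methods may give a better numerical bound. Theorem 4 needs no such structure.

### 3.3 Networks with many weak synapses

Let $V=\mathbb Z^d$, with translation-invariant couplings, and put

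$$
\delta=\frac{\max_jJ_{0j}}{J_0}.
$$

Appendix B shows that $\mu\ge(1-4\delta^{1/3})J_0$. The upper and lower bounds on $(m^+)^2$ in Theorem 4, the latter taken as zero for $\Delta\ge\mu$, differ by at most $1-\mu^2/J_0^2\le8\delta^{1/3}$. This proves the following.

**Theorem 5.** *For every $d\ge1$ and every translation-invariant ferromagnet on $\mathbb Z^d$ with $0<J_0<\infty$,*

$$
(1-4\delta^{1/3})J_0\le\Delta_{\rm c}\le J_0.
$$

*For every uniform transverse field $\Delta>0$,*

$$
0\le\left(1-\frac{\Delta^2}{J_0^2}\right)_+-(m^+)^2\le8\delta^{1/3}. \tag{3.4}
$$

The infinite-range ground-state magnetization is thus recovered uniformly in the dimension and in the shape of the interaction. The corresponding thermal statement is false: for $d=1$ and any finite range, $T_{\rm c}=0$. Large connectivity alone does not make the two kinds of fluctuation equivalent.

### 3.4 Random networks

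Without transitivity, Theorem 1 can still be iterated along a suitably chosen random walk. For a finite self-avoiding walk, put

$$
w(\omega)=\prod_{k=0}^{|\omega|-1}\frac{J_{\omega_k\omega_{k+1}}}{\Delta_{\omega_k}}.
$$

Let $\gamma$ be any random infinite self-avoiding walk that starts at $i$ and uses only positive couplings. Let $\gamma|n$ be its first $n$ steps, and $\theta(\omega)$ the probability that it begins with $\omega$. We show that, on every network of §3.1,

$$
(m_i^+)^{-2}\le\mathbb E\,S,\qquad S=\sum_{n\ge0}\left(\frac{\theta(\gamma|n)}{w(\gamma|n)}\right)^2. \tag{3.5}
$$

The argument follows the nonlinear-capacity method for recursions on trees [20].

Fix a finite $\Lambda\ni i$ with plus boundary conditions, and consider walks whose sites, except possibly the last, lie in $\Lambda$. If the endpoint is outside $\Lambda$, set $v(\omega)=w(\omega)$. Otherwise let $v(\omega)$ be $w(\omega)$ times the magnetization of the endpoint after deletion of the earlier sites of $\omega$.

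These walks have at most $|\Lambda|$ steps. Backward induction using Theorem 1 shows that $v(\omega)>0$ whenever $\theta(\omega)>0$. For such a walk ending in $\Lambda$, the same theorem gives

$$
v(\omega)^{-2}\le w(\omega)^{-2}+\Bigl(\sum_{\omega'}v(\omega')\Bigr)^{-2},
$$

where $\omega'$ runs over the one-step extensions with $\theta(\omega')>0$. Since $\theta(\omega)=\sum_{\omega'}\theta(\omega')$, Hölder's inequality gives

$$
\theta(\omega)^3\le\Bigl(\sum_{\omega'}\frac{\theta(\omega')^3}{v(\omega')^2}\Bigr)\Bigl(\sum_{\omega'}v(\omega')\Bigr)^2.
$$

Consequently,

$$
\frac{\theta(\omega)^3}{v(\omega)^2}\le\frac{\theta(\omega)^3}{w(\omega)^2}+\sum_{\omega'}\frac{\theta(\omega')^3}{v(\omega')^2}.
$$

Iteration from the zero-step walk bounds the finite-volume $m_i^{-2}$ by $\sum_\omega\theta(\omega)^3/w(\omega)^2=\mathbb E\,S$. Letting $\Lambda\uparrow V$ proves (3.5).

For order, it is enough that $S$ be finite with positive probability. Indeed, suppose that $q=\mathbb P(S\le R)>0$, and condition $\gamma$ on this event. The new probabilities are at most $\theta/q$, so (3.5) gives $m_i^+\ge q/\sqrt R$.

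Now let the network be a rooted regular tree or the nearest-neighbor lattice $\mathbb Z^d$. A forward step goes to a child, or increases one coordinate by one, respectively. Define

$$
Z_L(i)=\sum_{\substack{\omega\text{ forward from }i\\|\omega|=L}}w(\omega).
$$

This is the partition function of a directed polymer.

**Theorem 6.** *On either network, let the bond couplings be independent and identically distributed, and likewise the transverse fields. Assume that the two families are independent, that all these variables are positive, and that their logarithms are integrable. If*

$$
\mathbb E\log Z_L>0\quad\text{for some }L\ge1, \tag{3.6}
$$

*then almost surely $m_i^+>0$ at every site.*

*Proof.* Given the disorder, construct $\gamma$ in blocks of $L$ forward steps. From the current site $x$, choose the next block $\omega$ with probability $w(\omega)/Z_L(x)$.

Put $U_k=Z_L(\gamma_{kL})$. Let $Y_k$ be the largest value of $Z_{L-r}(x)$ over $0\le r<L$ and sites $x$ reachable from $\gamma_{kL}$ in $r$ forward steps. For $n=kL+r$ with $0\le r<L$,

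$$
\frac{\theta(\gamma|n)}{w(\gamma|n)}=\frac{Z_{L-r}(\gamma_n)}{U_0\cdots U_k}\le\frac{Y_k}{U_0\cdots U_k}.
$$

Successive blocks use the fields and outgoing bonds of disjoint sets of levels. Under the joint law of disorder and walk, the pairs $(U_k,Y_k)$ are therefore independent and identically distributed, with integrable logarithms.

By the law of large numbers and (3.6), the denominator grows exponentially, whereas $k^{-1}\log Y_k\to0$. Thus $S<\infty$ almost surely. By Fubini's theorem, the criterion following (3.5) applies to almost every realization of the disorder. There are only countably many starting sites, which completes the proof. ∎

Condition (3.6) holds whenever the polymer free energy $\lim_{L\to\infty}L^{-1}\mathbb E\log Z_L$ is positive. This is the zero-temperature criterion for order obtained approximately in [10, 11, 13]. For $d=1$, it reduces to the known condition $\mathbb E\log J>\mathbb E\log\Delta$ [21]. We do not claim that it is necessary in general.

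## 4. Summary and Discussion

On unfrustrated networks, the correspondence between $\Delta$ and $T$ proposed in [2] holds as a one-sided law. Replacing thermal noise at temperature $T$ by a transverse field of the same size never destroys order. It cannot decrease any zero-field susceptibility, and it preserves at least the fraction $\sqrt{2/3}$ of every local magnetization. The converse fails strongly, as the one-dimensional networks of §3.3 show.

These conclusions come from the monotonicity (2.8). Its proof uses the ground state at one essential point: the correlation in imaginary time falls from $1$ to $m_i^2$. At positive temperature it need not fall that far, and our argument gives no corresponding comparison of phase boundaries when both kinds of noise are present.

The absence of frustration cannot simply be dropped. Take two sites with $\Delta_1=\Delta_2=T=h_2=1$, $J_{12}=\epsilon$ and $h_1=-0.73\epsilon$. Then

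$$
m_1=(2^{-1/2}-0.73)\epsilon+O(\epsilon^2),\qquad
M_1=(\tanh1-0.73)\epsilon+O(\epsilon^2),
$$

so $m_1<0<M_1$ for small $\epsilon>0$. A comparison for the Hopfield model at extensive load would therefore need an argument that uses more of its structure.

## Appendix A: Cavity Bound for the Classical Model

We prove (2.12). Work on $V\setminus\{i\}$, and let $g_k\ge0$ be additional fields. Fix a site $j$. Write $u$, $v$ and $M$ for its magnetization in the fields $h+g$, $h-g$ and $h$, respectively. The Griffiths inequalities give $u\ge M\ge0$. We also need the Lebowitz-type inequality

$$
u+v\le2M, \tag{A.1}
$$

which follows from the four-copy method of Ellis and Monroe [22].

Take independent copies $s^1,s^2,s^3,s^4$ with fields $h,h,h+g,h-g$. At each site make the orthogonal change of variables

$$
\begin{aligned}
a&=\tfrac12(s^1+s^2+s^3+s^4),&b&=\tfrac12(s^1+s^2-s^3-s^4),\\
c&=\tfrac12(s^1-s^2+s^3-s^4),&d&=\tfrac12(-s^1+s^2+s^3-s^4).
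\end{aligned}
$$

Minus the total energy is

$$
\sum_{(kl)}J_{kl}(a_ka_l+b_kb_l+c_kc_l+d_kd_l)+\sum_k\bigl(2h_ka_k+g_k(c_k+d_k)\bigr),
$$

a polynomial with nonnegative coefficients.

Of the sixteen states at a site, eight have one new coordinate equal to $\pm2$ and the other three zero. The remaining eight are the sign vectors with $abcd=1$. Every monomial has a nonnegative sum over each of these two sets. Expanding the Boltzmann factor therefore shows that the average of $b_j$ is nonnegative. This is (A.1).

Let $Z(g)$ be the partition function on $V\setminus\{i\}$ in the fields $h+g$. Comparing the two values of spin $i$ gives

$$
2\operatorname{artanh}M_i=\frac{2h_i}{T}+\log\frac{Z(g)}{Z(-g)}\qquad\text{at }g_j=J_{ij}.
$$

Start from $g=0$ and raise its components to these values one at a time. When $g_j$ is raised from $0$ to $J_{ij}$, the logarithm increases by

$$
\log\frac{1+t_{ij}u}{1-t_{ij}v},
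$$

where $u$ and $v$ are evaluated before this step. Put $x=t_{ij}(u-M)\ge0$. By (A.1), the increment is at most

$$
\log\frac{1+t_{ij}M+x}{1-t_{ij}M+x}\le2\operatorname{artanh}(t_{ij}M).
$$

Since $M=M_j^{\setminus i}$, summation over $j$ proves (2.12).

## Appendix B: Connective Constant for Weak Couplings

We prove that $\mu\ge(1-4\delta^{1/3})J_0$ on $\mathbb Z^d$. Loop erasure is an established way to bound connective constants [23]. We apply it to a slightly biased walk, so that the estimate is uniform in the dimension and the interaction.

Put $\eta=\delta^{1/3}$. We may assume $\eta<1/4$. The distribution $P(x)=J_{0x}/J_0$ is symmetric, vanishes at zero, and has atoms of size at most $\delta$.

Choose an injective additive map $\ell:\mathbb Z^d\to\mathbb R$. The function $a\mapsto P(\ell<-a)$ on $[0,\infty)$ is right-continuous and decreases from $1/2$ to $0$, with jumps of size at most $\delta$. Hence there is $a>0$ such that

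$$
r:=P(\ell<-a)\in[\eta,\eta+2\delta].
$$

Let $Q$ be $P$ conditioned on $\ell\ge-a$, so that $Q\le P/(1-r)$. Let $W_k=X_1+\dots+X_k$ be the random walk with step distribution $Q$.

The variables $Y_k=\min(\ell(X_k)/a,1)$ lie in $[-1,1]$. By symmetry of $P$, their mean is $r/(1-r)\ge\eta$. Hoeffding's lemma gives

$$
\mathbb E e^{-\eta Y_k}\le e^{-\eta^2/2}.
$$

If $W_{k+1}=0$, then $X_{k+1}=-W_k$. This requires $\ell(W_k)\le a$, and hence $Y_1+\dots+Y_k\le1$. The last step takes a prescribed value with probability at most $\delta/(1-r)$. Therefore

$$
\mathbb P(W_{k+1}=0)\le\frac{\delta}{1-r}\,e^{\eta-k\eta^2/2}\qquad(k\ge1).
$$

Since $W_1\ne0$, the expected number of visits to the origin satisfies

$$
G:=\sum_{k\ge0}\mathbb P(W_k=0)\le1+\frac{2\eta e^\eta}{1-r}. \tag{B.1}
$$

In particular, the walk is transient.

Define $\gamma_0=0$, and let $\gamma_{n+1}$ be the position of the walk immediately after its last visit to $\gamma_n$. Then $\gamma$ is infinite and self-avoiding. If it begins with a given $n$-step walk $\omega$, the original walk begins with a possibly empty loop at $\omega_0$, the step to $\omega_1$, a loop at $\omega_1$, and so on. Summing over the lengths of these loops gives

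$$
\mathbb P(\gamma|n=\omega)\le G^n\prod_{k<n}Q(\omega_{k+1}-\omega_k)\le\left(\frac{G}{(1-r)J_0}\right)^nJ(\omega).
$$

Summation over $\omega$ yields $c_n\ge((1-r)J_0/G)^n$. Finally, (B.1) and $1/G\ge2-G$ imply

$$
\frac\mu{J_0}\ge\frac{1-r}{G}\ge1-r-2\eta e^\eta\ge1-\eta\left(1+\frac18+2e^{1/4}\right)\ge1-4\eta.
$$
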